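# Short Proofs for Learning Finite Automata with Label Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a finite automaton with $n$ states and input alphabet $X$ from queries that also reveal labels placed on the states by a teacher. Angluin, Becerra-Bonache, Dediu and Reyzin proved that if the automaton is $c$-concentrating and has in-degree at most $k$, then $3k|X|+c$ carefully chosen labels permit learning with $O(|X|n\log n)$ queries. We give a simpler proof, in which the teacher just numbers the children of each node of a spanning forest at random. It needs only $k|X|+c$ labels. We also give short proofs of their theorems on random labels, unfolding and random transition functions, with better bounds for the first two.

## 1 Introduction

The outputs of a finite automaton can conceal almost all of its structure. If an acceptor accepts a single long password, a learner may need exponentially many queries to see anything but rejection. Angluin, Becerra-Bonache, Dediu and Reyzin [1] studied how a teacher can remove this obstacle by labeling the states. They built on work of Freund et al. [5] on random walks in automata with random outputs.

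We take the main theorem of [1] to be its Theorem 2, which achieves $O(|X|n\log n)$ queries in the worst case with a label set independent of $n$ and no change to the automaton. We know of no proof besides the original. There, each label holds a direction in a spanning forest, a number separating the state from its siblings, and a color. The colors mark regularly spaced levels of the forest and spell out an identifier for each marked node in the levels below it. The learner finds two marked nodes, decodes the identifier between them, and addresses its starting state relative to the second.

We show that none of this coding is needed. We keep the forest, directions and sibling numbers of [1], and choose the sibling numbers at random. The first $O(\log n)$ labels on the way to the root then identify the state. This is a version for trees of the familiar fact that a random string has no long repeated substring.

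The paper [1] also has principal theorems for three randomized scenarios (its Theorems 5, 6 and 7), and we reprove these as well. The main theorem requires only Proposition 1 and Section 3.1. No proof below relies on a cited result.

## 2 Preliminaries

An automaton $M$ has a set $Q$ of $n\ge2$ states, a start state $q_0$, an input alphabet $X$ with $|X|\ge 2$, a transition function $\tau$ and an output function $\gamma$ on $Q$. We write $qw$ for $\tau(q,w)$ and $M(w)$ for $\gamma(q_0w)$. States $p$ and $q$ are **equivalent** if $\gamma(pw)=\gamma(qw)$ for every string $w$. Automata are **output-equivalent** if they give the same output on every string.

The **in-degree** of $M$ is the largest number of transitions entering one state. It is at least $|X|$, because there are $|X|n$ transitions. We call $M$ **$c$-concentrating** if some set of at most $c$ states can be reached from every state. The set of strings of length at most $d$ over $A$ is $A^{\le d}$. Logarithms are to base 2 unless marked otherwise.

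### 2.1 Labelings

A **labeling** maps $Q$ to a set $L$. In a **random labeling** the labels are independent and uniform. A **label query** on $w$ returns the output and the label of $q_0w$. To **learn** $M$ is to produce an automaton output-equivalent to it. As in [1], the learner knows $X$, $n$ and the teacher's strategy, including its parameters. It does not know the teacher's random choices.

## 3 Learning with Labels

All our learners use the standard search that also underlies the algorithms of [1].

**Proposition 1.** *Let $\sigma$ be a function on strings with at most $N$ values, such that $\sigma(u)=\sigma(v)$ implies that $q_0u$ and $q_0v$ are equivalent. If $T$ queries suffice to find $\sigma(w)$ and $M(w)$ for any $w$, then $M$ can be learned with $(|X|N+1)T$ queries.*

*Proof.* Start with a set $S$ containing the empty string. For each $u\in S$ and $a\in X$, compute $\sigma(ua)$, and add $ua$ to $S$ if this value is new. Since $|S|\le N$, at most $|X|N+1$ strings are examined.

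Return the automaton on $S$ that starts at the empty string, has output $M(u)$ at $u$, and moves on $a$ from $u$ to the $v\in S$ with $\sigma(v)=\sigma(ua)$. By induction on $|w|$, if $w$ leads to $u$ in this automaton, then $q_0w$ and $q_0u$ are equivalent. Hence its output on $w$ is $M(w)$. $\square$

### 3.1 Labels Carefully Chosen

We now prove the main theorem, with $k|X|+c$ labels in place of $3k|X|+c$.

**Theorem 1 (cf. [1, Theorem 2]).** *Every $c$-concentrating automaton with $n$ states and in-degree at most $k$ has a labeling with at most $k|X|+c$ labels under which it can be learned with $O(|X|n\log n)$ label queries. The implied constant is absolute.*

*Proof.* Choose at most $c$ *roots* so that every state can reach one, and give each root a label of its own. The *depth* of a state is its distance to the nearest root. For each non-root $q$, choose a letter $a_q$ leading to a state $q'$ of depth one less, its *parent*. Every state has at most $k$ children, and $k\ge|X|\ge2$. Independently for each state, give its children distinct numbers from $\{1,\dots,k\}$ uniformly at random. Label each non-root $q$ with $a_q$ and its number.

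The *$t$-trace* of $q$ is the sequence of labels of $q,q',q'',\dots$, ending after $t$ labels or at a root. Each non-root label names the letter to append next. So, given a string reaching $q$, the learner can read this trace with at most $t$ queries.

We claim that distinct states $p$ and $q$ have the same $t$-trace with probability at most $k^{-t}$. We use induction on $t$, the case $t=0$ being trivial. If either state is a root, or if they are siblings, their labels differ. Otherwise $p'\ne q'$, and we may assume that $p$ is at least as deep as $q$. Fix all the numberings except that of the children of $p'$. This fixes the label of $q$. It also fixes the traces of $p'$ and $q'$, which involve only states shallower than $p$. The number of $p$ is still uniform, so it matches that of $q$ with probability $1/k$. The $(t-1)$-traces of $p'$ and $q'$ agree with probability at most $k^{-(t-1)}$, and the claim follows.

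Take $t=\lceil2\log_k n\rceil$. Since $\binom n2k^{-t}<1/2$, some numbering makes all the $t$-traces distinct, and the teacher uses it. Apply Proposition 1 with $\sigma(w)$ the $t$-trace of $q_0w$. The learner makes at most $(|X|n+1)\lceil2\log_k n\rceil$ queries. $\square$

The teacher can find such a labeling by drawing numberings until the traces are distinct, which takes fewer than two attempts on average. The learner is deterministic and always correct.

### 3.2 Labels Randomly Chosen

For random labels, the proof in [1] invokes a theorem of Trakhtenbrot and Barzdin' [7] and adapts an argument of Freund et al. [5]. We replace both by a dimension count, which will serve again in Section 5. It combines the dependency graph of Bassino, David and Nicaud [2, Lemmas 3.2 and 3.3] with the chain of subspaces familiar from equivalence testing, as in Tzeng [8]. The count in [2] is the source of our better exponent.

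Fix distinct states $p$ and $q$. A set $W$ of strings **confuses** them if they are inequivalent, yet $pw$ and $qw$ have the same output and label for all $w\in W$. If $W$ contains the empty string and confuses no pair, then $M$ can be learned with $(|X|n+1)|W|$ queries. Indeed, in Proposition 1 let $\sigma(u)$ list the answers on $uw$ for $w\in W$.

Let $(e_r)_{r\in Q}$ be the standard basis of $\mathbb R^Q$, and put
$$V(W)=\operatorname{span}\{e_{pw}-e_{qw}:w\in W\}.$$

**Lemma 1.** *Under a random labeling of a fixed automaton, $W$ confuses $p$ and $q$ with probability at most $|L|^{-\dim V(W)}$. If $V(W)=V(X^*)$, it never confuses them.*

*Proof.* Form the graph on $Q$ with edges $\{pw,qw\}$ for $w\in W$, and suppose it has $h$ components. Then $V(W)$ consists of the vectors summing to zero on each component, so it has dimension $n-h$. Confusion requires both labels and outputs to be constant on components. For the labels this has probability $|L|^{h-n}$. If $V(W)=V(X^*)$, then $pw$ and $qw$ share a component for every string $w$, so outputs constant on components make $p$ and $q$ equivalent. $\square$

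Let each letter $a$ act linearly by $e_ra=e_{ra}$. For any $A\subseteq X$, the increasing spaces $V_i=V(A^{\le i})$ satisfy
$$\dim V_0=1,\qquad V_{i+1}=V_0+\sum_{a\in A}V_i\,a. \tag{1}$$
In particular, $V_{i+1}=V_i$ implies $V_i=V(A^*)$.

**Theorem 2 (cf. [1, Theorem 5]).** *Let $s$ be a positive integer and $0<\delta<1$. With probability at least $1-\delta$, an automaton with $n$ states, randomly labeled with $|L|=|X|^s$ labels, can be learned with $O(|X|n^{1+2/s}/\delta^{1/s})$ label queries.*

*Proof.* Take $A=X$, $d=\lfloor\log_{|L|}(n^2/\delta)\rfloor$ and $W=X^{\le d}$. For each pair of states, (1) gives either $V_d=V(X^*)$ or $\dim V_d\ge d+1$. By Lemma 1, some pair is confused with probability at most $n^2|L|^{-(d+1)}\le\delta$. Finally, $|W|\le2|X|^d\le2(n^2/\delta)^{1/s}$. $\square$

The corresponding bound in [1] is $O(|X|n^{1+4/s}/\delta^{2/s})$.

## 4 Unfolding Finite Automata

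Here the teacher may **unfold** $M$, that is, replace it by an output-equivalent automaton, before the labels are drawn. As in [1], chains of new states carry random identifiers. We use chains for two letters, so that the learner can always enter one at its beginning. This saves a factor of $\log(n/\delta)$ in the number of queries.

**Theorem 3 (cf. [1, Theorem 6]).** *Let $0<\delta<1$. Every automaton with $n$ states has an unfolding with $O(n\log(n/\delta))$ states that, randomly labeled with two labels, can be learned with $O(|X|n\log(n/\delta))$ label queries with probability at least $1-\delta$.*

*Proof.* Fix distinct letters $a,b$ and let $t=\lceil\log(2n^2/\delta)\rceil$. Keep the original states, each regarded as a copy of itself, and the start state. For $q\in Q$ and $y\in\{a,b\}$, add a *$y$-chain* of states $(q,y,i)$, $1\le i\le t$, where $(q,y,i)$ is a copy of $qy^i$ and has its output.

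For $i<t$, the letter $y$ takes $(q,y,i)$ to $(q,y,i+1)$. In every other case, a letter $x$ takes a copy of $r$ to $(r,x,1)$ if $x\in\{a,b\}$, and to the original state $rx$ otherwise. Thus $x$ always takes a copy of $r$ to a copy of $rx$, so this is an unfolding.

Given $w$, let $y=b$ if $w$ ends in $a$, and $y=a$ otherwise. States on $y$-chains are entered only by $y$, so $w$ does not reach one. Hence $wy,\dots,wy^t$ run through the $y$-chain belonging to the state $q_0w$ of $M$. Let $\sigma(w)$ be the sequence of their labels. The $2n$ chains have distinct label sequences except with probability at most $\binom{2n}2 2^{-t}\le\delta$. When they do, Proposition 1 applies with $N=2n$ and $T=t+1$. $\square$

## 5 Automata with Random Structure

Suppose now that the values of $\tau$ are independent and uniform in $Q$. Korshunov [6] showed that strings of length $O(\log\log n)$ typically distinguish inequivalent states. David [4] proved a related bound for Moore's minimization algorithm. The proof in [1] follows three or four paths from each state and needs a separate case analysis when $|X|=2$.

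Like [1] and Berend and Kontorovich [3], we use the fact that a short search rarely revisits a state. The case analysis disappears because each revisit costs at most one dimension in (1), wherever it occurs.

**Theorem 4 (cf. [1, Theorem 7]).** *An automaton with $n$ states, arbitrary outputs, a random transition function and a random labeling with $|L|\ge2$ can be learned with $O(|X|n\log n)$ label queries, with probability $1-O(\log^6(n)/n)$. For a fixed alphabet this is $O(n\log n)$ queries.*

*Proof.* Choose $A\subseteq X$ of size $m=\min(|X|,3)$. Let $d=1+\lceil\log_m(3\log n)\rceil$ and $W=A^{\le d}$, so that $|W|=O(\log n)$. By the union bound, it suffices to show that $W$ confuses a given pair with probability $O(\log^6(n)/n^3)$.

Write $r_i=\dim V_i$. By Lemma 2 below, outside an event of that probability, $\tau$ satisfies $r_{i+1}\ge mr_i-1$ for all $i<d$. Fix such a $\tau$. If $r_1=1$, then $m=2$, so $A=X$ and $V_0=V_1=V(X^*)$. By Lemma 1 the pair is not confused. Otherwise $r_1-1\ge1$ and $r_{i+1}-1\ge m(r_i-1)$, so $r_d>m^{d-1}\ge3\log n$. By Lemma 1 the pair is confused with probability at most $n^{-3}$. $\square$

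It remains to prove the recurrence.

**Lemma 2.** *For fixed distinct states $p$ and $q$, with probability at least $1-(2|W|)^6/n^3$ we have $r_{i+1}\ge mr_i-1$ for all $0\le i<d$.*

*Proof.* Let $B=\{pw,qw:w\in A^{\le d-1}\}$. List $p$ and $q$, and then, searching breadth first from them, list $sa$ once for each $(s,a)\in B\times A$. The list has at most $2|W|$ entries. Each entry after the first two comes from a transition not yet inspected. Given the past, it therefore repeats an earlier entry with probability at most $2|W|/n$. So three or more repeats occur with probability at most $(2|W|)^3(2|W|/n)^3$.

Suppose there are at most two repeats. The linear map
$$\mathbb R^{\{p,q\}}\oplus(\mathbb R^B)^m\to\mathbb R^Q,\qquad \bigl(u,(v_a)_{a\in A}\bigr)\mapsto u+\sum_{a\in A}v_a\,a$$
sends the standard basis to the vectors $e_s$, with $s$ running through the list. The dimension of its kernel is thus the number of repeats. For $i<d$ we have $V_i\subseteq\mathbb R^B$, and by (1) the map takes $V_0\oplus(V_i)^m$ onto $V_{i+1}$. Hence $r_{i+1}\ge(1+mr_i)-2$. $\square$
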